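# Minimax Estimation of Correlation-Adjusted Regression Survival Scores under Arbitrary Marker Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

*Background.* Correlation-adjusted regression survival (CARS) scores rank correlated markers by their association with a right-censored survival time. Their estimator is known to be consistent for a fixed number of markers with a fixed correlation matrix. This guarantee covers neither growing dimension nor nearly collinear markers.

*Methods.* We replace the linear shrinkage in the CARS estimator by a degrees-of-freedom correction of each sample eigenvalue. The new estimator has no tuning parameter. It is analyzed with estimated Kaplan–Meier weights, means and variances, and without a regression model.

*Results.* Consider $n$ patients and $d\le\gamma n$ markers, $\gamma<1$, that are linear combinations of independent sub-Gaussian components. If the correlation matrix has condition number at most $\kappa\le\infty$, the minimax error in the maximum norm has the order
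$$\frac{\sqrt{\log d}+\log(2+\min\{d,\log\kappa\})}{\sqrt n}.$$
The estimator attains this rate without knowing $\kappa$. Over all correlation matrices the rate is $\log d/\sqrt n$. For $d\ge n$, no estimator is uniformly consistent over all correlation matrices.

*Conclusions.* CARS scores can be estimated under arbitrarily strong collinearity up to the threshold $d/n=1$. The cost of collinearity is doubly logarithmic in the condition number, and it arises only because the markers have to be standardized.

*Key words:* De-correlation; Inverse probability weighting; Minimax rate; Survival modeling; Variable selection.

## 1. Introduction

Genetic markers are often strongly correlated, so a ranking by marginal associations tends to select redundant markers. Zuber and Strimmer (2011) proposed to rank by the correlations between the outcome and the de-correlated markers. Welchowski, Zuber and Schmid (2018) extended this idea to survival times. Their CARS estimator combines inverse-probability-of-censoring (IPC) weights with the shrinkage correlation matrix of Schäfer and Strimmer (2005).

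The main theorem of Welchowski et al. states that this estimator is consistent. The dimension and the distribution are fixed, no rate is given, and the proof replaces the Kaplan–Meier estimator by the true censoring distribution. The scores are intended for many markers with large correlations, and correlations up to $0.9986$ occur in the data of that paper. It is therefore natural to ask how many markers, and how much collinearity, can be tolerated.

Several later results bear on this question. Koltchinskii (2021) estimates smooth functionals of Gaussian covariance matrices efficiently for $d\le n^\alpha$, $\alpha<1$. For an inverse square root, the smoothness condition requires a spectrum bounded away from zero. In proportional dimension, Patil and Du (2023) describe linear functionals of ridge estimators for arbitrary responses. Lu (2026) aggregates calibrated ridge estimators and obtains the minimax rate for a regression coefficient when $d>n$. Both papers assume a bounded condition number. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) drop that assumption, but they study the prediction risk of ridge regression.

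The CARS score poses a different problem. It is an integral over the entire ridge path, so errors can accumulate over the scales of the spectrum. It also depends on the estimated marginal variances. We show that the errors along the path do not accumulate, whereas the errors in the variances do, and we determine by how much. To our knowledge, no earlier result gives a rate for these scores that is uniform over correlation matrices, even without censoring.

The calibration in our estimator follows the G-estimation principle of Girko (1995) and Mestre (2008), and is related to that of Lu. The logarithmic term comes from the norm of triangular truncation (Kwapień and Pełczyński, 1970; Davies, 1988). Related perturbation bounds are due to Li (1997) for the polar factor and to Aleksandrov and Peller (2011), in whose work a double logarithm also occurs.

Section 2 defines the score and the estimator. Section 3 states the results and Section 4 discusses them. The proofs are in the Appendix.

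## 2. Methods

### 2.1 Population level

Let $X\in\mathbb R^d$, $d\ge2$, be the markers, $T$ the survival time and $Y=\log T$. Let $P$ be the correlation matrix of $X$, assumed invertible, and let $P_{X,Y}$ be the vector of correlations between $X$ and $Y$. The CARS score is
$$\theta=P^{-1/2}P_{X,Y}.$$
We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. Since $|\theta|^2$ is the proportion of explained variance, $|\theta|\le1$ for every $P$.

Let $C\in(0,\infty]$ be the censoring time and $G(y)=\Pr(\log C>y)$. For a fixed $K\ge3$ we use the following conditions.

- **(A1)** $X=\mu+\Gamma Z$ for an invertible matrix $\Gamma$. The coordinates of $Z$ are i.i.d. with mean 0, variance 1 and $\mathbb E\exp(Z_1^2/K)\le2$.
- **(A2)** $Y$ has a continuous distribution, and $\mathbb E(Y-\mathbb EY)^4\le K\operatorname{Var}(Y)^2<\infty$.
- **(A3)** $C$ is independent of $(X,T)$, $G$ is continuous, and $G(Y)\ge1/K$ almost surely.

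Condition (A3) is the independence and positivity assumption used by Welchowski et al. The dependence of $Y$ on $X$ is arbitrary. Let $\mathcal M(d,\kappa)$ be the set of distributions that satisfy (A1)–(A3) and for which $P$ has condition number at most $\kappa\in[1,\infty]$.

### 2.2 Sample level

We observe $n$ independent copies of $(X,\tilde Y,\Delta)$, where $\tilde Y=\log\min(T,C)$ and $\Delta=1\{T\le C\}$.

*Estimation of the correlation vector.* Let $\hat G$ be the Kaplan–Meier estimator of $G$. Put $\hat w_i=\Delta_i/\hat G(\tilde Y_i)$ and
$$\hat\mu=\frac{\sum_i\hat w_i\tilde Y_i}{\sum_i\hat w_i},\qquad \hat\sigma^2=\frac1n\sum_i\hat w_i(\tilde Y_i-\hat\mu)^2,\qquad \hat y_i=\frac{\hat w_i(\tilde Y_i-\hat\mu)}{\hat\sigma}.$$
The vector $R_{X,Y}$ has the entries $n^{-1}\sum_i(X_{ij}-\bar X_j)\hat y_i/s_j$, where $s_j^2=n^{-1}\sum_i(X_{ij}-\bar X_j)^2$. This is the estimator of Welchowski et al., apart from the normalizations of $\hat\mu$ and $s_j^2$. Weighted responses of this kind go back to Koul, Susarla and Van Ryzin (1981).

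*Estimation of the de-correlating matrix.* Let $R$ be the sample correlation matrix of the markers. Define
$$\hat m(\lambda)=1-\frac{1+\operatorname{tr}\{R(R+\lambda I)^{-1}\}}n,\qquad \hat h(x)=\frac2\pi\int_0^\infty\frac{\sqrt\lambda}{(x+\lambda)^2}\,\frac{d\lambda}{\sqrt{\hat m(\lambda)}}.$$
Here $\hat m(\lambda)$ is the residual fraction of degrees of freedom of a ridge regression with intercept. If $\hat m$ were identically 1, then $\hat h(x)$ would equal $x^{-1/2}$. The estimator is
$$\tilde\theta=\hat h(R)\,R_{X,Y},$$
with each coordinate clipped to $[-1,1]$. It is set to zero if $n\le d+1$, if $R$ is singular, or if a denominator vanishes. Computing it takes one eigendecomposition and $d$ one-dimensional integrals.

## 3. Results

### 3.1 Scenario with fewer markers than patients

Put $\ell=\log(2+\min\{d,\log\kappa\})$. Infima are taken over all estimators $\check\theta$.

**Theorem 1.** *Let $\gamma<1$, $2\le d\le\gamma n$ and $1\le\kappa\le\infty$. With constants depending only on $K$ and $\gamma$,*
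$$\sup_{\mathcal M(d,\kappa)}\mathbb E|\tilde\theta-\theta|_\infty\ \asymp\ \inf_{\check\theta}\sup_{\mathcal M(d,\kappa)}\mathbb E|\check\theta-\theta|_\infty\ \asymp\ \frac{\sqrt{\log d}+\ell}{\sqrt n},$$
$$\sup_{\mathcal M(d,\kappa)}\mathbb E|\tilde\theta-\theta|\ \asymp\ \inf_{\check\theta}\sup_{\mathcal M(d,\kappa)}\mathbb E|\check\theta-\theta|\ \asymp\ \sqrt{\frac dn}.$$
*The lower bounds already hold for uncensored, jointly Gaussian $(X,Y)$.*

Thus the usual rate $\sqrt{\log d/n}$ is attainable exactly when $\ell=O(\sqrt{\log d})$. This includes all condition numbers that are polynomial in $d$. For $\kappa=\infty$ the rate is $\log d/\sqrt n$. If the true marginal variances are used in place of the $s_j^2$, Step 2 of Appendix A.4 is not needed and $\ell$ disappears from the upper bound.

For variable selection, suppose that every nonzero score exceeds $2\varphi$ in absolute value. By Markov's inequality, thresholding $|\tilde\theta_j|$ at $\varphi$ selects exactly the nonzero scores with probability tending to one, provided that $\varphi\sqrt n/(\sqrt{\log d}+\ell)\to\infty$.

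### 3.2 Scenario with general marker distributions

Condition (A1) can be removed when the dimension is smaller.

**Theorem 2.** *Assume (A2), (A3) and $\mathbb E\{v^\top(X-\mathbb EX)\}^4\le K\operatorname{Var}(v^\top X)^2<\infty$ for all $v$. If $d\log^2d=o(n)$, then*
$$|\tilde\theta-\theta|=O_p\big(\sqrt{d/n}\,\log d\big)$$
*uniformly over all such distributions with invertible $P$. For a fixed distribution with continuous $Y$ that satisfies (A3), finite variances suffice for consistency.*

The last statement recovers the theorem of Welchowski et al. for $\tilde\theta$, with the Kaplan–Meier error accounted for.

### 3.3 Scenario with as many markers as patients

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $n$ and $d\ge2$,*
$$\inf_{\check\theta}\sup_{\mathcal M(d,\infty)}\mathbb E|\check\theta-\theta|_\infty\ge\frac c{\sqrt{1+(n-d)_+}}.$$

Hence the threshold $d/n=1$ in Theorem 1 cannot be raised. Kong and Valiant (2018, Theorem 3) prove an impossibility result of a similar kind for the explained variance.

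### 3.4 Scenario with linear shrinkage

The original estimator is $\hat\theta=\{\hat\lambda I+(1-\hat\lambda)R\}^{-1/2}R_{X,Y}$. Its intensity is $\hat\lambda=\sum_{j\ne k}\widehat{\operatorname{Var}}(r_{jk})/\sum_{j\ne k}r_{jk}^2$, truncated at 1, with the variance estimator of Schäfer and Strimmer. It has to be changed if a uniform result is wanted.

**Proposition 4.** *For every $n\ge4$, $\ \sup_{\mathcal M(3,\infty)}\mathbb E|\hat\theta-\theta|_\infty\ge1/2$.*

## 4. Summary and discussion

The consistency of CARS scores in fixed dimension extends, after a degrees-of-freedom correction, to a finite-sample minimax result for all correlation matrices and all ratios $d/n$ bounded away from 1 from below. Censoring that satisfies (A3) does not change the rate.

The results have limits. The sharp rate uses (A1). We have not determined the rate when $n-d$ is positive but $o(n)$. For $d\ge n$, which is common in genomic studies, Theorem 3 shows that further assumptions on the distribution are necessary. We do not study such assumptions here.

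## Appendix A. Proof of the upper bounds

The proof of Theorem 1 has four parts. Section A.1 treats the IPC weights, and Section A.2 the ridge path. Section A.3 gives the tool that controls standardization, and Section A.4 combines the results. Theorem 2 is proved in Section A.5.

Constants, including those in $\lesssim$, depend only on $K$ and $\gamma$. We may assume that $n$ is large, because the estimator is clipped. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the operator, Frobenius and $L^q$ norms, and $|\mathbf y|_n^2=n^{-1}\sum_iy_i^2$.

By invariance, assume that $Y$ and all $X_j$ have mean 0 and variance 1. Then $X=AZ$ with $AA^\top=P$. Let $\mathbb X$ be the centered $n\times d$ data matrix, and put
$$\hat P=\mathbb X^\top\mathbb X/n,\qquad D=\operatorname{diag}(\hat P)-I,\qquad\Lambda=(I+D)^{-1/2}.$$
Thus $R=\Lambda\hat P\Lambda$. The measure $d\nu=d\lambda/(\pi\sqrt\lambda)$ on $(0,\infty)$ satisfies $\int(x+\lambda)^{-1}d\nu=x^{-1/2}$.

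### A.1 Accuracy of the IPC weights

Let $w_i=\Delta_i/G(\tilde Y_i)$. Then $w_i\le K$ and $\mathbb E(w_i\mid X_i,Y_i)=1$.

**Lemma 1.** *The variable $V=\mathbb E\{(\hat w_1-w_1)^2\mid Y_1\}$ satisfies $V\lesssim1$ and $\mathbb EV\lesssim1/n$.*

*Proof.* We use the martingale method of Gill (1980). Condition on $Y_1=y$ and $\Delta_1=1$. Among subjects $2,\dots,n$, let $N$ count the censorings and let $J$ be the number at risk. Put $H=-\log G$ and $\bar F(s)=\Pr(Y>s)$. Then $1/\hat G(y)=\prod_{s\le y}(1+dN/J)$. The process
$$M(y)=\prod_{s\le y}\Big(1+\frac{dN}J\Big)\exp\Big(-\int^y1\{J>0\}\,dH\Big)$$
solves $dM=M_-1\{J>0\}J^{-1}(dN-J\,dH)$ and is a martingale with mean one. Since $J\{(1+1/J)^4-1\}\le15$, Gronwall's inequality gives $\mathbb EM(y)^4\le K^{15}$.

The variable $J(s)$ is binomial with parameters $n-1$ and $\bar F(s)G(s)$. Hence
$$\mathbb E[1\{J>0\}J^{-2}]\le6\,\mathbb E[\{(J+1)(J+2)\}^{-1}]\lesssim(n\bar F)^{-2}.$$
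By the Cauchy–Schwarz inequality,
$$\mathbb E\{M(y)-1\}^2=\int^y\mathbb E[M_-^21\{J>0\}/J]\,dH\lesssim\frac1n\int^y\frac{dH}{\bar F}.$$
The ratio $G(y)/\hat G(y)$ lies in $[0,M(y)]$, and it equals $M(y)$ if $J(y)>0$. Therefore
$$V\lesssim\min\Big\{1,\ \frac1n\int^{Y_1}\frac{dH}{\bar F}+e^{-cn\bar F(Y_1)}\Big\}.$$
Finally, $\mathbb E\int^{Y_1}dH/\bar F=\int_{\{\bar F>0\}}dH\le\log K$, and $\bar F(Y_1)$ is uniform. ∎

By Hölder's inequality and $\mathbb EV^2\lesssim1/n$,
$$\|(\hat w_1-w_1)(1+|Y_1|)\|_{4/3}+\mathbb E|\hat w_1-w_1|(1+Y_1^2)+\mathbb E(\hat w_1-w_1)^2(1+Y_1^2)\lesssim n^{-1/2}.\tag{1}$$
In particular, $\zeta=\max_{k=0,1,2}|n^{-1}\sum_i\hat w_iY_i^k-\mathbb EY^k|$ satisfies $\mathbb E\zeta\lesssim n^{-1/2}$. If $\zeta\le1/4$, then $|\hat\mu|+|1/\hat\sigma-1|\lesssim\zeta$.

Put $y_i^\circ=\hat w_iY_i$, and let $y_i$ be $w_iY_i1\{|w_iY_i|\le n^{1/3}\}$ minus its expectation. The pairs $(Z_i,y_i)$ are i.i.d., with $\mathbb Ey_i=0$, $\mathbb Ey_i^4\lesssim1$ and $|y_i|\le2n^{1/3}$. From (1) and the fourth moment bound,
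$$\|y_1-w_1Y_1\|_{4/3}+\|y_1^\circ-y_1\|_{4/3}\lesssim n^{-1/2},\qquad\|y_1^\circ-y_1\|_2\lesssim n^{-1/4}.\tag{2}$$

### A.2 Accuracy of the ridge path

For a response vector $\mathbf y$ and a bounded function $\phi$, define
$$\hat b_\lambda=(\hat P+\lambda)^{-1}\mathbb X^\top\mathbf y/n,\qquad\Theta[\phi,\mathbf y]=\int\hat b_\lambda\,\phi(\lambda)\,d\nu.$$
The singular value decomposition of $\mathbb X$ shows that
$$|\Theta[\phi,\mathbf y]|\le\sup|\phi|\cdot|\mathbf y|_n.\tag{3}$$
Let $\hat m_0$ be $\hat m$ with $\hat P$ in place of $R$. Put $m=\mathbb E\hat m_0$ and $\tau(\lambda)=\lambda/m(\lambda)$. The population counterpart of $\Theta$ is
$$\theta[\phi]=\int\{P+\tau(\lambda)\}^{-1}\,\mathbb E(X_1y_1)\,\phi(\lambda)\,d\nu.$$
Since $\tau\ge\lambda$, we have $|\theta[\phi]|\le\sup|\phi|\cdot|\mathbb E(Z_1y_1)|\lesssim\sup|\phi|$.

**Proposition 5.** *Let $\phi$ be deterministic with $|\phi|\le1$.*

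*(a) For the responses $y_i$ of Section A.1, every unit vector $u$ and $2\le q\le\log n$,*
$$\|u^\top(\Theta[\phi,\mathbf y]-\theta[\phi])\|_q\lesssim\sqrt{q/n}.$$

*(b) Write $\Theta[\phi,\mathbf y]=n^{-1}\sum_i\xi_iy_i$, where the $\xi_i$ depend only on the markers and on $\phi$. Then $\big\||\xi_1|_\infty\big\|_4\lesssim\sqrt{\log d}$ and $\big\||\xi_1|\big\|_4\lesssim\sqrt d$.*

No constant depends on $A$. The proof needs three lemmas. To include the intercept, put $z_i=(1,Z_i^\top)^\top$, with coordinates indexed by $0,\dots,d$. Define
$$S=\frac1n\sum_iz_iz_i^\top,\qquad\hat\eta=\frac1n\sum_iz_iy_i,\qquad L=(0\ \ A^{-\top}),\qquad B_\lambda=(S+\lambda L^\top L)^{-1}.$$
Block inversion gives $\hat b_\lambda=LB_\lambda\hat\eta$, $\ LB_\lambda L^\top=(\hat P+\lambda)^{-1}$ and $\hat m_0=1-\operatorname{tr}(SB_\lambda)/n$.

**Lemma 2.** *There are constants $c_1,c_2>0$ such that the event $\mathcal E=\{c_1I\preceq S\preceq c_2I\}$ has probability $1-O(e^{-cn})$. The same holds after deleting one or two terms of $S$.*

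*Proof.* The upper bound is the standard bound for sub-Gaussian matrices. For the lower bound we use Tikhomirov (2016, Theorem 1). Let an $N\times d$ matrix have i.i.d. entries that put mass at most $1-\beta$ on every interval of length 1, and let $N\ge\max(N_0,\delta d)$ with $\delta>1$. After any fixed matrix is added, the smallest singular value exceeds $c\sqrt N$ with probability at least $1-e^{-cN}$. Here $c$ and $N_0$ depend only on $\beta$ and $\delta$. The condition on the entries follows from (A1) and the Paley–Zygmund inequality.

Condition on $\lfloor(1-\gamma)n/4\rfloor$ of the rows, with mean $\bar Z'$, and apply the theorem to $Z_i-\bar Z'$ for the other rows. With the stated probability, for all $x\in\mathbb R^d$ and $\alpha\in\mathbb R$,
$$n|x|^2\lesssim\sum_i\{(Z_i-\bar Z')^\top x\}^2\lesssim\sum_i(\alpha+Z_i^\top x)^2.$$
The second step uses Jensen's inequality for $(\alpha+x^\top\bar Z')^2$. By the upper bound, the last sum also dominates a multiple of $n\alpha^2$. ∎

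The next lemma expresses that different scales of the spectrum act in orthogonal directions.

**Lemma 3.** *Let $S\succeq c_1I$ be any matrix, let $u$ be a unit vector, and put $v_\lambda=(S+\lambda L^\top L)^{-1}L^\top u$. For every bounded function $H_\lambda$ with values in a Euclidean space,*
$$\int|v_\lambda|\,d\nu\lesssim\sqrt d,\qquad\Big|\int v_\lambda\otimes H_\lambda\,d\nu\Big|\lesssim\sup_\lambda|H_\lambda|.$$
*If also $S\preceq c_2I$, then $|v_\lambda|\lesssim\psi_\lambda:=|(I+\lambda L^\top L)^{-1}L^\top u|$. The function $\psi$ is deterministic, and $\int\psi_\lambda\,d\nu\lesssim\sqrt d$.*

*Proof.* With the singular value decomposition $LS^{-1/2}=\sum_{a=1}^d\sigma_a\alpha_a\beta_a^\top$,
$$v_\lambda=S^{-1/2}\sum_a\frac{\sigma_a}{1+\lambda\sigma_a^2}(u^\top\alpha_a)\beta_a.$$
Each $\sigma_a(1+\lambda\sigma_a^2)^{-1}d\nu$ is a probability measure. The first bound follows from $\sum_a|u^\top\alpha_a|\le\sqrt d$, and the second from the orthonormality of the $\beta_a$. The comparison with $\psi_\lambda$ follows from
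$$(S+\lambda L^\top L)^{-1}(I+\lambda L^\top L)=I+(S+\lambda L^\top L)^{-1}(I-S).\qquad∎$$

For one vector $z=(1,Z^\top)^\top$, put $Q(B)=z^\top Bz-\operatorname{tr}B$. Sub-Gaussianity and the Hanson–Wright inequality (Rudelson and Vershynin, 2013) give, for $q\ge2$,
$$\|v^\top z\|_q\lesssim\sqrt q\,|v|,\qquad\|Q(B)\|_q\lesssim q\|B\|_F.\tag{4}$$

**Lemma 4.** *Let $B,B_0,\dots,B_d$ be symmetric.*

*(i) If $\beta_0=0$ and $|\beta|\lesssim1$, then $\mathbb E[z(\beta^\top z)Q(B)]=x_0e_0+x'$ with $|x_0|\lesssim\|B\|_F$ and $|x'|\lesssim\|B\|$.*

*(ii) For $\Phi=\sum_kz_kQ(B_k)$, where $z_k$ is the $k$-th coordinate of $z$,*
$$\|\Phi-\mathbb E\Phi\|_4^2\lesssim\sum_k\|B_k\|_F^2+\Big|\sum_kB_ke_k\Big|^2.$$

*Proof.* (i) The bound on $x_0$ follows from (4). The matrix $\mathbb E[ZZ^\top Q(B)]$ has off-diagonal entries $2B_{jk}$ and diagonal entries $(\mathbb EZ_1^4-1)B_{jj}+2B_{0j}\mathbb EZ_1^3$. Its norm is therefore $O(\|B\|)$.

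(ii) By Burkholder's inequality, the left side is at most a constant times $\sum_{l\ge1}\|\Phi-\mathbb E^{(l)}\Phi\|_4^2$, where $\mathbb E^{(l)}$ integrates out $Z_l$. Up to terms free of $Z_l$, the variable $\Phi$ equals
$$Z_lQ(B_l)+2Z_l\sum_{k,j\ne l}(B_k)_{lj}z_kz_j+(Z_l^2-1)\sum_{k\ne l}(B_k)_{ll}z_k.$$
By (4), the squared $L^4$ norm of this expression is at most a constant times
$$\|B_l\|_F^2+\sum_{k,j}(B_k)_{lj}^2+\Big\{\sum_k(B_k)_{lk}\Big\}^2.$$
Now sum over $l$. ∎

*Proof of Proposition 5.* Write $(z,y)$ for the first observation. A superscript "$-$" indicates that its terms are deleted, while the divisor $n$ is kept. Let $\mathcal E^-$ be the event of Lemma 2 for $S^-$, and let $\mathbb E_1$ integrate out $(z,y)$. Put
$$v_\lambda=B_\lambda^-L^\top u,\quad t_\lambda=\frac{z^\top B_\lambda^-z}n,\quad a_\lambda=\frac1{1+\operatorname{tr}B_\lambda^-/n},\quad\delta_\lambda=\frac{Q(B_\lambda^-)}n.$$
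We often drop the subscript $\lambda$. We have
$$B=B^--\frac{B^-zz^\top B^-}{n(1+t)},\qquad\frac1{1+t}=a-\frac{a\delta}{1+t}=a-a^2\delta+\frac{a^2\delta^2}{1+t}.\tag{5}$$
On $\mathcal E^-$, conditionally on the other observations, $\|\delta\|_q\lesssim q\sqrt d/n$.

Consider the cubic polynomial $\Phi=\int(v^\top z)Q(B^-)a^2\phi\,d\nu$. It has the form of Lemma 4(ii), with $B_k=\int v_kB^-a^2\phi\,d\nu$, where $v_k$ is the $k$-th coordinate of $v$. By Lemma 3, $\sum_k\|B_k\|_F^2\lesssim d$ and $|\sum_kB_ke_k|=|\int B^-va^2\phi\,d\nu|\lesssim\sqrt d$. Hence, conditionally and on $\mathcal E^-$,
$$\|\Phi-\mathbb E_1\Phi\|_4\lesssim\sqrt d,\qquad|\mathbb E_1\Phi|\lesssim d.\tag{6}$$

*Step 1: $\|a_\lambda-m(\lambda)\|_2\lesssim1/n$ for every $\lambda$.* By (5) and exchangeability,
$$m=1-\mathbb E(z^\top Bz)/n=\mathbb E(1+t)^{-1}=\mathbb Ea+O(1/n).$$
For $i\ge2$, let $B'$ be $B$ with observations $1$ and $i$ deleted. Then
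$$\operatorname{tr}B^-=\operatorname{tr}B'-\frac{z_i^\top B'^2z_i/n}{1+z_i^\top B'z_i/n}.$$
On the corresponding event of Lemma 2, (4) shows that the variance of this expression with respect to $z_i$ is $O(1/n)$. The variance of $a$ with respect to $z_i$ is then $O(n^{-3})$. Since $0\le a\le1$, the Efron–Stein inequality gives $\operatorname{Var}a\lesssim n^{-2}$.

*Step 2: the bias.* Put $\eta=\mathbb E(zy)$, $\beta=(I+\tau L^\top L)^{-1}\eta$ and $\chi=\eta-\beta$. Then $\beta_0=0$, $|\beta|+|\chi|\lesssim1$ and $\lambda L^\top L\beta=m\chi$. Moreover, $L\beta=(P+\tau)^{-1}\mathbb E(X_1y_1)$. The residuals $\epsilon_i=y_i-\beta^\top z_i$ satisfy $\mathbb E(z_i\epsilon_i)=\chi$, and
$$\hat b_\lambda-L\beta=\frac1n\sum_iLB(z_i\epsilon_i-m\chi).$$
By (5), the first summand, multiplied by $u^\top$, equals
$$W_\lambda=\frac{(v^\top z)\epsilon_1}{1+t}-m\,v^\top\chi+\frac{m\,(v^\top z)(z^\top B^-\chi)}{n(1+t)}.$$
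By (3) and exchangeability, the bias is $\mathbb E[1_{\mathcal E}\int W_\lambda\phi\,d\nu]+O(e^{-cn})$. On $\mathcal E\cup\mathcal E^-$ we have $S\succeq c_1I$, so Lemma 3 gives
$$\int|W_\lambda|\,d\nu\lesssim\sqrt d\,(1+|z||y|+|z|^2).$$
We may therefore replace $\mathcal E$ by $\mathcal E^-$ at an exponentially small cost. On $\mathcal E^-$,
$$\mathbb E_1W_\lambda=(a-m)v^\top\chi-a^2\,\mathbb E_1[(v^\top z)y\delta]+a^2\,\mathbb E_1[(v^\top z)(\beta^\top z)\delta]+O(\psi_\lambda/n).$$
Integrate against $\phi\,d\nu$ and take expectations. Each of the four terms contributes $O(\sqrt d/n)$:

- For the first and the last term, use Step 1 and $\int\psi\,d\nu\lesssim\sqrt d$.
- The second term integrates to $-\mathbb E_1[y(\Phi-\mathbb E_1\Phi)]/n$, because $\mathbb Ey=0$. Use (6).
- By Lemma 4(i), the third term is $a^2(x_0\,v^\top e_0+v^\top x')/n$ with $|x_0|\lesssim\sqrt d$ and $|x'|\lesssim1$. Apply the second bound of Lemma 3 to the first part, and the first bound to the second part.

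Thus the bias is $O(\sqrt d/n)=O(n^{-1/2})$.

*Step 3: the fluctuation.* Let $F=u^\top\Theta[\phi,\mathbf y]$ and $s^2=n^{-1}\sum_{i\ge2}y_i^2$. By (5),
$$n(F-F^-)=\int\frac{(v^\top z)(y-z^\top B^-\hat\eta^-)}{1+t}\,\phi\,d\nu.$$
On $\mathcal E^-$ we have $|B^-\hat\eta^-|\lesssim s$. By Lemma 3, the vector $\bar v=\int av\phi\,d\nu$ and the matrix $M=\int av(B^-\hat\eta^-)^\top\phi\,d\nu$ satisfy $|\bar v|\lesssim1$ and $\|M\|_F\lesssim s$.

The variable $F'=F^--1_{\mathcal E^-}\operatorname{tr}M/n$ does not depend on $(z,y)$. On $\mathcal E^-$,
$$n(F-F')=y\,\bar v^\top z-Q(M)-\int(v^\top z)(y-z^\top B^-\hat\eta^-)\frac{a\delta}{1+t}\,\phi\,d\nu.$$
Apply Hölder's inequality and (4). In the last term, $\int\psi\,d\nu\cdot\sqrt d/n\lesssim1$. The conditional $L^2$ norm of the right side is thus $O(1+s)$, and its conditional $L^q$ norm is $O(q^2n^{1/3})$. Off $\mathcal E^-$, (3) gives $|F-F'|\le4n^{1/3}$. Bernstein's inequality gives $\|s^2\|_q\lesssim1$ for $q\le\log n$.

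Let $\partial_i$ be the differences of the Doob martingale of $F$, and let $\mathcal V$ be its predictable quadratic variation. The same bounds hold for every deleted observation. By Jensen's inequality, for $2\le q\le\log n$,
$$\|\mathcal V\|_{q/2}\lesssim1/n,\qquad\big\|\max_i|\partial_i|\big\|_q\le e\max_i\|\partial_i\|_{\log n}\lesssim n^{-2/3}\log^2n.$$
The martingale Rosenthal inequality (Pinelis, 1994, Theorem 4.1) states that
$$\Big\|\sum_i\partial_i\Big\|_q\lesssim\sqrt q\,\|\mathcal V^{1/2}\|_q+q\,\big\|\max_i|\partial_i|\big\|_q.$$
The right side is $O(\sqrt{q/n})$. Together with Step 2, this proves (a).

*Step 4: part (b).* On $\mathcal E^-$, (5) gives
$$u^\top\xi_1=\int\frac{v^\top z}{1+t}\phi\,d\nu=\bar v^\top z-\frac{\mathbb E_1\Phi}n-\frac{\Phi-\mathbb E_1\Phi}n+\int(v^\top z)\frac{a^2\delta^2}{1+t}\phi\,d\nu.$$
Conditionally, the first term is sub-Gaussian with a bounded constant and the second is $O(1)$. The last two terms have $L^4$ norm $O(n^{-1/2})$, so their maximum over $u=e_1,\dots,e_d$ has $L^4$ norm $O(d^{1/4}n^{-1/2})$. Off $\mathcal E^-$, (3) gives $|\xi_1|\le\sqrt n$. Both bounds in (b) follow. ∎

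### A.3 Effect of standardization

The following lemma is a form of the classical logarithmic bound for triangular truncation.

**Lemma 5.** *Let $\mathcal R$ be a union of $N$ intervals $[e^k,e^{k+1})$, $k\in\mathbb Z$. There are a measure $\rho$ of mass $O(\log(N+1))$ and complex functions with $|f_\omega|,|g_\omega|\le1$ such that*
$$\frac\lambda{r+\lambda}=\int f_\omega(r)g_\omega(\lambda)\,\rho(d\omega)\qquad(r\in\mathcal R,\ \lambda>0).$$

*Proof.* Let $r_1<\dots<r_N$ be the left endpoints, and let $r$ lie in the $l$-th interval. Put $j(x)=\#\{k:r_k\le x\}$, and let $U$ satisfy $\Pr(U\ge x)=1/(1+x)$. Then
$$\frac\lambda{r_l+\lambda}=\Pr\{j(\lambda U)\ge l\}=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm isl}\;\mathbb Ee^{-\mathrm isj(\lambda U)}\sum_{k=0}^Ne^{\mathrm iks}\,ds.$$
The last sum is a Dirichlet kernel, with $L^1$ norm $O(\log(N+1))$. Fourier inversion of the logistic density gives
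$$\frac\lambda{r+\lambda}-\frac\lambda{r_l+\lambda}=-\int_{\mathbb R}\Big(\int_{\log r_l}^{\log r}e^{\mathrm isx}dx\Big)\lambda^{-\mathrm is}\,\frac s{2\sinh\pi s}\,ds.$$
The inner integral has modulus at most 1, and the weight is integrable. Add the two representations. ∎

### A.4 Combination of the results

Bernstein's inequality gives $\|D_{jj}\|_4\lesssim n^{-1/2}$ and $\mathbb E\|D\|^2\lesssim\log d/n$. Let $\mathcal G$ be the event on which $\mathcal E$ holds, $\|D\|\le1/2$, $\zeta\le1/4$ and $n^{-1}\sum_i\hat w_i^2(1+Y_i^2)\le c_3$. For a large constant $c_3$, (1) and the inequalities of Markov and Chebyshev give $\Pr(\mathcal G^c)\lesssim n^{-1/2}$. Because of clipping, $\mathcal G^c$ contributes no more than the claimed rates. On $\mathcal G$ it suffices to treat the unclipped estimator $\hat h(R)\Lambda\mathbb X^\top\hat{\mathbf y}/n$.

*Step 1: replacing $\hat{\mathbf y}$ and $\hat h$.* Define $h$ like $\hat h$, with $m$ in place of $\hat m$. Both $m$ and $\hat m$ lie in $[(1-\gamma)/2,1]$. Hence $\sqrt x\,\hat h(x)\lesssim1$ and $\sqrt x\,|\hat h(x)-h(x)|\lesssim\sup|\hat m-m|$. On $\mathcal G$ we have $|\hat{\mathbf y}-\mathbf y^\circ|_n\lesssim\zeta$ and $|\mathbf y^\circ|_n\lesssim1$. As in (3),
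$$\big|\hat h(R)\Lambda\mathbb X^\top\hat{\mathbf y}/n-h(R)\Lambda\mathbb X^\top\mathbf y^\circ/n\big|\lesssim\zeta+\sup|\hat m-m|.\tag{7}$$
The ordered eigenvalues of $R$ and $\hat P$ differ by factors $1+O(\|D\|)$, so $\sup|\hat m-\hat m_0|\lesssim\|D\|$.

Deleting one observation adds a positive semidefinite matrix of rank at most one to $\lambda LB_\lambda L^\top$, which stays between $0$ and $I$. It therefore changes $\hat m_0(\lambda)$ by at most $1/n$. Both $\hat m_0$ and $m$ are increasing. Apply McDiarmid's inequality on a grid of at most $d+1$ points of $[0,\infty]$, between which $m$ increases by at most $1/n$. This yields $\mathbb E\sup|\hat m_0-m|\lesssim\sqrt{\log d/n}$. So (7) contributes $O(\sqrt{\log d/n})$ to both risks.

*Step 2: removing $\Lambda$.* Let $\hat p_a$ be the eigenvalues of $\hat P$. Then
$$m(\lambda)=1-\frac{d+1}n+\frac1n\,\mathbb E\sum_a\frac\lambda{\hat p_a+\lambda},$$
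which implies $0\le\lambda m'<m$ and $0<\tau'\le1/m$. Integration by parts gives
$$h(x)=\int(x+\lambda)^{-1}\phi_0(\lambda)\,d\nu,\qquad\phi_0=\sqrt m\,\tau'\lesssim1.$$
Multiplication by $R+\lambda$ verifies that, for the response $\mathbf y^\circ$,
$$(R+\lambda)^{-1}\Lambda\mathbb X^\top\mathbf y^\circ/n=\Lambda^{-1}\hat b_\lambda+\lambda(R+\lambda)^{-1}(\Lambda-\Lambda^{-1})\hat b_\lambda.\tag{8}$$
On $\mathcal G$, the ordered eigenvalues of $R$ are within constant factors of those of $P$. They therefore lie in a deterministic union of $N\lesssim\min\{d,1+\log\kappa\}$ intervals $[e^k,e^{k+1})$. By (8) and Lemma 5,
$$h(R)\Lambda\mathbb X^\top\mathbf y^\circ/n-\Theta[\phi_0,\mathbf y^\circ]=(\Lambda^{-1}-I)\Theta[\phi_0,\mathbf y^\circ]+\int f_\omega(R)(\Lambda-\Lambda^{-1})\Theta[\phi_0g_\omega,\mathbf y^\circ]\,\rho(d\omega).\tag{9}$$
The measure $\rho$ and the functions $g_\omega$ are deterministic, and $\rho$ has mass $O(\ell)$. On $\mathcal G$, both $\Lambda^{-1}-I$ and $\Lambda-\Lambda^{-1}$ equal a bounded diagonal matrix times $D$.

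For deterministic $|\phi|\le1$, Proposition 5(a) gives
$$\mathbb E|D\,\Theta[\phi,\mathbf y]|^2\le\sum_j\|D_{jj}\|_4^2\,\|\Theta_j[\phi,\mathbf y]\|_4^2\lesssim\frac{|\theta[\phi]|^2+d/n}n\lesssim\frac1n.$$
By (2) and (3),
$$\mathbb E|D\,\Theta[\phi,\mathbf y^\circ-\mathbf y]|\lesssim n^{-1/4}\sqrt{\log d/n}\lesssim n^{-1/2}.$$
Complex $\phi$ are split into real and imaginary parts. So (9) contributes $O(\ell/\sqrt n)$ to both risks.

*Step 3: the main term.* Decompose
$$\Theta[\phi_0,\mathbf y^\circ]-\theta=\frac1n\sum_i\xi_i(y_i^\circ-y_i)+\big(\Theta[\phi_0,\mathbf y]-\theta[\phi_0]\big)+\big(\theta[\phi_0]-\theta\big).$$
The first two terms each have expected maximum norm $O(\sqrt{\log d/n})$ and expected Euclidean norm $O(\sqrt{d/n})$. For the first, use Proposition 5(b), (2) and Hölder's inequality. For the second, use Proposition 5(a) with $q=\max(2,\log d)$ and with $q=2$.

The substitution $\lambda\mapsto\tau(\lambda)$ gives $\theta[\phi_0]=P^{-1/2}A\,\mathbb E(Z_1y_1)$. On the other hand, $\theta=P^{-1/2}A\,\mathbb E(Z_1w_1Y_1)$. The matrix $P^{-1/2}A$ is orthogonal, so (2) and (4) give $|\theta[\phi_0]-\theta|\lesssim n^{-1/2}$.

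Since $\ell+\sqrt{\log d}\lesssim\sqrt d$, both upper bounds of Theorem 1 follow. ∎

### A.5 General marker distributions

We prove Theorem 2. Take $A=P^{1/2}$ and $Z=A^{-1}X$, so that $\theta=\mathbb E(ZY)$. Let $S$ now be the centered sample covariance matrix of the $Z_i$, and put $\hat\eta=n^{-1}\sum_iZ_i\hat y_i$. Since $\sum_i\hat y_i=0$, we have $R=\Lambda ASA\Lambda$ and $R_{X,Y}=\Lambda A\hat\eta$.

The fourth moment bounds and (1) show that $|\hat\eta-\theta|$ and $\|D\|_F$ are $O_p(\sqrt{d/n})$. They also give $\mathbb E|(S-I)v|\lesssim\sqrt{d/n}\,|v|$ for every fixed $v$.

Under the moment condition of the theorem, Oliveira (2016, Theorem 1.1) shows that the least eigenvalue of $n^{-1}\sum_iZ_iZ_i^\top$ is at least $1-O(\sqrt{\{d+\log(2/\delta)\}/n})$ with probability $1-\delta$. In addition, $\operatorname{tr}S\le2d$ with probability tending to one, by Chebyshev's inequality. We may thus assume $I/2\preceq S\preceq2dI$ and $\|D\|\le1/2$. The spectra of $R$ and $P$ then lie in a deterministic union of $O(d\log d)$ intervals as in Lemma 5.

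With $b_\lambda=(P+\lambda)^{-1}A\theta$, multiplication by $R+\lambda$ verifies that
$$\begin{aligned}(R+\lambda)^{-1}\Lambda A\hat\eta-\Lambda^{-1}b_\lambda={}&(R+\lambda)^{-1}\Lambda A\{\hat\eta-S\theta+(S-I)\lambda(P+\lambda)^{-1}\theta\}\\&+\lambda(R+\lambda)^{-1}(\Lambda-\Lambda^{-1})b_\lambda.\end{aligned}$$
Integrate against $\nu$, and apply Lemma 5 to $\lambda(P+\lambda)^{-1}$ and to $\lambda(R+\lambda)^{-1}$. For $|\phi|\le1$ we have $\|\int(R+\lambda)^{-1}\Lambda A\,\phi\,d\nu\|\le\|S^{-1/2}\|$ and $|\int b_\lambda\phi\,d\nu|\le1$. Therefore
$$|R^{-1/2}R_{X,Y}-\theta|\lesssim|\hat\eta-S\theta|+\int|(S-I)f_\omega(P)\theta|\,\rho(d\omega)+\|D\|\log d.$$
The right side is $O_p(\sqrt{d/n}\log d)$. Finally, $\sqrt x\,\hat h(x)=1+O(d/n)$ uniformly in $x$, which proves the rate.

For a fixed distribution with finite variances, Lemma 1 and dominated convergence give $\mathbb EV(1+Y_1^2)\to0$. The law of large numbers then yields $R_{X,Y}\to P_{X,Y}$ and $R\to P$ in probability, and hence $\tilde\theta\to\theta$. ∎

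## Appendix B. Proof of the lower bounds

Throughout, $C=\infty$ and $(X,Y)$ is Gaussian, so (A1)–(A3) hold. We use the lemmas of Le Cam, Fano and Assouad (Tsybakov, 2009, Chapter 2). The symbol $\epsilon$ denotes an independent standard normal variable.

### B.1 Uncorrelated markers

Let $X\sim N(0,I)$ and $Y=\theta^\top X+(1-|\theta|^2)^{1/2}\epsilon$ with $|\theta|\le1/2$. The Kullback–Leibler divergence between two such samples is $O(n|\theta-\theta'|^2)$. Fano's lemma for the points $\pm c\sqrt{\log d/n}\,e_j$ gives the bound $\sqrt{\log d/n}$. Assouad's lemma on $\{\pm c/\sqrt n\}^d$ gives the Euclidean bound $\sqrt{d/n}$.

### B.2 Strongly correlated markers

It remains to prove the bound $\ell/\sqrt n$ in Theorem 1. Put $k=\lfloor\min\{d,\log\kappa\}^{1/2}\rfloor$. We may assume that $k$ exceeds a large absolute constant, because otherwise Section B.1 suffices. Then $\log k\asymp\ell$, $4k\le d$ and $k\le\sqrt n$.

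For a positive definite matrix $M$ and a symmetric matrix $H$, let $\mathcal T(H)$ be the solution $\Omega$ of $M\Omega+\Omega M=HM-MH$. In an eigenbasis of $M$, with eigenvalues $s_a$, the map $\mathcal T$ multiplies the entry $(a,b)$ by $(s_b-s_a)/(s_a+s_b)$.

**Lemma 6.** *Let $\Lambda=I+E$ be symmetric with $\|E\|_F\le1/10$, and let $U=(\Lambda M^2\Lambda)^{-1/2}\Lambda M$. Then $\|U-I-\mathcal T(E)\|_F\lesssim\|E\|_F^2$, with an absolute constant.*

*Proof.* Write $U^\top\Lambda=I+H+\Omega$, with $H$ symmetric and $\Omega$ skew-symmetric. The matrix $U^\top\Lambda M$ is symmetric. This gives $\Omega=-\mathcal T(H)$, and so $\|\Omega\|_F\le\|H\|_F$. Since $U$ is orthogonal,
$$2H+(H+\Omega)^\top(H+\Omega)=2E+E^2.$$
Hence $\|H-E\|_F\le\|E\|_F^2/2+\|H\|_F^2$, which excludes $\|H\|_F=1/3$. By continuity along $sE$, $0\le s\le1$, we get $\|H\|_F<1/3$, and then $\|H\|_F\le2\|E\|_F$. Thus
$$U^\top=(I+H+\Omega)\Lambda^{-1}=I-\mathcal T(E)+O(\|E\|_F^2).$$
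Now transpose, using that $\mathcal T(E)$ is skew-symmetric. ∎

*Construction of the correlation matrix.* Start with $M=\operatorname{diag}(2^{-1},\dots,2^{-k})\otimes I_2$. Let $H_0$ be the $k\times k$ matrix with entries $1/(a-b)$ and zero diagonal, and let $J_0=e_1e_2^\top-e_2e_1^\top$ be of size $2\times2$. The matrix $H_0\otimes J_0$ is symmetric, and its norm is at most $\pi$ by Hilbert's inequality.

Its image under $\mathcal T$ is $H_1\otimes J_0$, where $H_1$ has zero diagonal and $(H_1)_{ab}\ge1/(3|a-b|)$ for $a\ne b$. Testing with the constant vector gives $\|H_1\|\gtrsim\log k$.

Every symmetric contraction is a convex combination of matrices $2\Pi-I$ with $\Pi$ an orthogonal projection, and $\mathcal T(I)=0$. So some $\Pi$ satisfies $\|\mathcal T(\Pi)\|\gtrsim\log k$. Split a maximizing left singular vector into its parts in the range and in the kernel of $\Pi$. This gives an eigenvector $u$ of $\Pi$, of unit length, with $|u^\top\mathcal T(\Pi)|\gtrsim\log k$.

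After rotating $M$ and $\Pi$ together, we may assume that $\Pi=\operatorname{diag}(p)$ with $p\in\{0,1\}^{2k}$, and that
$$e_1^\top\mathcal T(\Pi)\eta\gtrsim\log k\tag{10}$$
for some unit vector $\eta$.

Let $D_0$ be diagonal, with entries $1-p_j/2-(M^2)_{jj}\in[1/4,1]$. For $\delta\in\{0,1/(2\sqrt n)\}$, put $N_\delta=D_0+(1/2+\delta)pp^\top$. Take independent vectors $W\sim N(0,N_\delta)$, $\xi\sim N(0,I_{2k})$ and $X'\sim N(0,I_{d-4k})$, and define
$$X=(W+M\xi,\ W-M\xi,\ X'),\qquad Y=\tfrac12\eta^\top\xi+\tfrac{\sqrt3}2\epsilon.$$

*Separation of the scores.* The $j$-th marker in each of the first two blocks has variance $1+\delta p_j$. Put $\Lambda=(I+\delta\Pi)^{-1/2}=I-\delta'\Pi$, where $\delta'\asymp\delta$. In the orthonormal basis formed by sums and differences of the two blocks,
$$P=2\Lambda N_\delta\Lambda\ \oplus\ 2\Lambda M^2\Lambda\ \oplus\ I,\qquad P_{X,Y}=\big(0,\ \Lambda M\eta/\sqrt2,\ 0\big).$$
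The condition number is $O(k4^k)$, which is at most $e^{k^2}\le\kappa$ for large $k$. In the original coordinates, $\theta_1=e_1^\top U\eta/(2\sqrt2)$, with $U$ as in Lemma 6.

For $\delta=0$ we have $U=I$. For $\delta=1/(2\sqrt n)$ we have $\|\delta'\Pi\|_F^2\le2k\delta^2\le\delta$. By Lemma 6 and (10), the two values of $\theta_1$ differ by at least $(c\log k-O(1))\delta\gtrsim\ell/\sqrt n$.

*Distance between the distributions.* Only the distribution of $W$ depends on $\delta$. Since $N_0\succeq pp^\top/2$, the number $x=\delta\,p^\top N_0^{-1}p$ is at most $2\delta$. The Kullback–Leibler divergence of the samples is
$$\tfrac n2\{x-\log(1+x)\}\le n\delta^2=\tfrac14.$$
Le Cam's lemma completes the proof of Theorem 1. ∎

### B.3 As many markers as patients

We prove Theorem 3. Let $X'\sim N(0,I_{d-1})$ and $\xi\sim N(0,1)$ be independent. Put
$$X=(X',\ \alpha^\top X'+\xi),\qquad Y=\varrho\xi+\sqrt{1-\varrho^2}\,\epsilon,\qquad0\le\varrho\le1/2.$$
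Let $r=|\alpha|/\sqrt{1+|\alpha|^2}$. The plane spanned by $(\alpha,0)$ and $e_d$ is invariant under $P$, and on it $P$ is the $2\times2$ correlation matrix with off-diagonal entry $r$. Also $P_{X,Y}=\varrho\sqrt{1-r^2}\,e_d$. Therefore, for every $\alpha$,
$$\theta_d=\frac\varrho2\big(\sqrt{1-r}+\sqrt{1+r}\big)\ge\frac\varrho{\sqrt2},$$
and $\theta_d=0$ if $\varrho=0$.

Give $\alpha$ the prior $N(0,t^2I)$. Condition on the $n\times(d-1)$ data matrix of $X'$, and rotate the observations by its left singular vectors. Let $s_1,\dots,s_n$ be its singular values, padded with zeros. The rotated pairs $(X_d,Y)$ are independent and Gaussian, with correlations $\varrho/\sqrt{1+t^2s_i^2}$ and with variances free of $\varrho$. The Kullback–Leibler divergence from the mixture with $\varrho=0$ is
$$-\frac12\,\mathbb E\sum_{i=1}^n\log\Big(1-\frac{\varrho^2}{1+t^2s_i^2}\Big).$$
Almost surely, exactly $(n-d+1)_+$ of the $s_i$ vanish. As $t\to\infty$, the divergence thus tends to a limit that is at most $(n-d+1)_+\varrho^2$. Choose $\varrho=\frac12\{1+(n-d)_+\}^{-1/2}$ and a large $t$, and apply Le Cam's lemma to the two mixtures. ∎

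### B.4 Linear shrinkage

We prove Proposition 4. For independent standard normal $Z_1,\dots,Z_4$ and $s>0$, let
$$X=(Z_1+sZ_2,\ Z_1-sZ_2,\ Z_3),\qquad Y=(Z_2+Z_4)/\sqrt2.$$
Then $\theta=(1/2,-1/2,0)$ for every $s$. Fix $n$ and let $s\to0$. The estimated variance of $r_{13}$ has an almost surely positive limit, and hence so does $\hat\lambda$. Therefore $\hat\theta$ converges, and by symmetry the first two coordinates of its limit are equal. The limiting error is at least $1/2$, and Fatou's lemma gives the claim. ∎
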